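# Edge Localization with Bounded Angle Errors: The Best Well-Spaced Networks Obey a Square-Root Law up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge localization recovers the bearings of a network in the plane, up to a common rotation, from subtended angles. If each angle may be wrong by $\varepsilon$, orientation estimation has worst-case error of order at least $\min\{1,\varepsilon D\}$, where $D$ is the hop diameter. We determine, up to a power of $\log D$, how far this can be improved on the most favorable networks with unit minimum spacing and bounded sensing range. We construct such networks on which every configuration consistent with the data has bearing error $O(\varepsilon\sqrt{D\log D\log\log D})$. Conversely, on every such network the data can leave a bearing ambiguity of order at least $\min\{1,\varepsilon\sqrt D(\log D)^{1/10}\}$, whichever angles are measured. Thus the optimal exponent is $1/2$, and a power of the logarithm is unavoidable. For every $\delta>0$, error $O(\varepsilon D^{1/2+\delta})$ is attained by suitable unit disk networks.

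*Key words:* Edge localization, Subtended angles, Bounded errors, Hop diameter, Lower bounds

## 1 Introduction

Agents without a compass can often measure the angle subtended by two neighbors, whereas many localization and formation control schemes need bearings in a common frame. Oh, Fidan and Ahn [1] called the passage from the former to the latter *edge localization*. They treat the orientation of each edge as a separate unknown and run a consensus protocol on these unknowns. With exact data, their protocol finds the bearings up to a common rotation when an associated edge localization graph has an oriented spanning tree.

Exact angle data are also the subject of angle rigidity theory. Chen et al. [2] applied it to formation stabilization, and Dewar et al. [3] studied its combinatorics. Recently, Huang et al. [4] gave graph conditions under which unsigned angles determine a generic shape. For inexact data, Jing et al. [5] formulated a maximum likelihood problem. Dümbgen et al. [6] observed that the angles of a point set obey nonlinear constraints besides the linear ones, and showed by simulation that enforcing them improves reconstruction.

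The growth of the error with the size of the network is better understood when the unknowns are free, as the edge orientations are in [1]. The works in [7, 8, 9] treat independent random errors. For bounded adversarial errors, the shifting argument from clock synchronization [10, 11] gives a lower bound linear in the hop diameter $D$. Edge orientations are not free, however, because edge vectors sum to zero around each cycle. The linear bound therefore limits the method of [1], but need not limit the problem.

This paper asks how much these closure constraints can gain when each angle has an error of at most $\varepsilon$. We consider networks with unit minimum spacing and bounded range, so that no distant landmark can serve as a compass. There are three contributions.

First, every such network has bearing ambiguity at least $c\min\{1,\varepsilon\sqrt D(\log D)^{1/10}\}$, where $c$ depends only on the range (Theorem 1). This limits all estimators that have no prior information on the positions. Second, some such networks, which satisfy the hypotheses of [1], have ambiguity $O(\varepsilon\sqrt{D\log D\log\log D})$ (Theorem 2). Third, ambiguity $O(\varepsilon D^{1/2+\delta})$ remains possible when all agents within range must be neighbors (Theorem 3). We know of no earlier bounds of these kinds.

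The proofs use classical tools: the duality of optimal recovery [12], annihilating polynomials as in Prony's method, weighted Fekete points, and the Cauchy transform. Controlling rotation by local distortion goes back, in the continuum, to John [13].

Section 2 states the problem. Section 3 proves the lower bound, Section 4 gives the main construction, and Section 5 gives the unit disk example. Section 6 lists what remains open.

## 2 Preliminaries and Problem Statement

### 2.1 Preliminaries

We identify the plane with $\mathbb C$ and write $\mathbb Z[\mathrm i]$ for the integer lattice. The absolute value of an angle is its distance to $2\pi\mathbb Z$. The positive constants $c,C$ may change from line to line.

For a finite set $Y\subset\mathbb C$, let $P_Y(\zeta)=\prod_{y\in Y}(\zeta-y)$, and let $\ell_y$, $y\in Y$, be the Lagrange basis polynomials. With square brackets denoting divided differences,

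$$f(a)-\sum_{y\in Y}f(y)\ell_y(a)=P_Y(a)\,f[Y,a].\tag{1}$$

For holomorphic $f$, a divided difference of order $k$ is bounded by the maximum of $|f^{(k)}|/k!$ on the convex hull of its nodes.

Let $\mathcal H$ be the space of bounded holomorphic functions on $|\zeta|<2$, with the supremum norm $\|\cdot\|$. Let $\mathbb B=\{|\zeta|\le 1/2\}$. By Cauchy's formula,

$$|f[y_0,\dots,y_k]|\le 2\|f\|\qquad(f\in\mathcal H,\ y_0,\dots,y_k\in\mathbb B).\tag{2}$$

A *measure* will be a finite sum $\nu=\sum_{y\in Y}\psi_y\delta_y$, with $Y\subset\mathbb B$ and nonzero complex weights. We write $|\nu|=\sum|\psi_y|$ and $\|\nu\|_*=\sup_{\|f\|\le1}|\nu(f)|$.

We also use the following consequence of the Cauchy–Pompeiu formula. Suppose that $U$ is Lipschitz on a disc of radius $\rho$, and $|\bar\partial U|\le\eta$ almost everywhere. Subtracting the Cauchy transform of $\bar\partial U$ gives a holomorphic function $F$ on the disc with

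$$|U-F|\le 2\rho\eta.\tag{3}$$

### 2.2 Problem Statement

A *network* $\mathcal N=(\mathcal G,\mathcal S,p)$ consists of a finite, connected, symmetric communication graph $\mathcal G=(\mathcal V,\mathcal E)$, a set $\mathcal S$ of measured angles, and a configuration $p$, that is, an injective map $\mathcal V\to\mathbb C$. Its hop diameter is denoted by $D$.

For $e=(u,v)$ and any map $x$ on $\mathcal V$, put $x_e=x_v-x_u$. The bearing angle of $e$ is $\theta_e=\arg p_e$. A member of $\mathcal S$ specifies an agent $u$ and two of its neighbors $v,w$. The corresponding signed angle $\alpha^u_{wv}$ and the bearings satisfy

$$\theta_{(u,w)}-\theta_{(u,v)}=\alpha^u_{wv},\qquad \theta_{(v,u)}=\theta_{(u,v)}+\pi\pmod{2\pi}.\tag{4}$$

The network is *fully measured* if each agent measures the angles between all pairs of its neighbors. Its edge localization graph is then isomorphic to $\mathcal G$, so the spanning tree condition of [1] holds.

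**Assumption 1 (Well-spaced with range $r$).** Distinct agents are at distance at least $1$, and neighbors are at distance at most $r$.

These are the graphs drawn "in a civilized manner" of Doyle and Snell [14]; see also [7]. Edges may cross.

Data are *admissible* for $p$ if each measured angle is within $\varepsilon$ of its true value. An estimator receives only $\mathcal G$, $\mathcal S$ and the data. As a common rotation cannot be observed, the error of an estimate $\hat\theta$ is $\max_{e,e'}|(\hat\theta_e-\theta_e)-(\hat\theta_{e'}-\theta_{e'})|$.

**Definition 1 (Ambiguity).** The ambiguity of $\mathcal N$ is

$$\operatorname{Amb}(\mathcal N,\varepsilon)=\sup_q\ \max_{e,e'\in\mathcal E}\Big|\arg\frac{q_e}{p_e}-\arg\frac{q_{e'}}{p_{e'}}\Big|,$$

where $q$ ranges over the configurations whose measured angles are within $2\varepsilon$ of those of $p$.

Returning the bearings of any configuration for which the data are admissible gives error at most $\operatorname{Amb}(\mathcal N,\varepsilon)$. Conversely, for each $q$ in Definition 1, the data halfway between $p$ and $q$ are admissible for both. Every estimator then errs on one of them by at least half of their discrepancy.

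**Example 1.** Suppose that (4) determines the bearings up to a common rotation. Let $o$ be an agent at hop distance $D$ from some other agent, and let $k(e)$ be the hop distance from $o$ to the nearer end of $e$. Put $\theta'_e=\theta_e+\min\{\varepsilon k(e),\pi\}$. The angles computed from $\theta'$ are admissible for $p$, and for these data $\theta'$ solves (4) exactly. Hence a method that solves (4) whenever it is solvable, such as that of [1], has worst-case error at least $\min\{\varepsilon(D-1),\pi\}$. This is the shifting argument of [10, 11].

**Problem 1.** How small can $\operatorname{Amb}(\mathcal N,\varepsilon)$ be under Assumption 1 when the hop diameter is at least $D$?

## 3 Lower Bound via Measures on Cuts

In this section Assumption 1 holds and $D\ge2$. Constants may depend on $r$, except those in the expression $e^{O(W)}$, which are absolute.

Call two edges adjacent if they share an agent. Let $K$ be the least number such that every $\varphi:\mathcal V\to\mathbb C$ satisfies

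$$\max_{e,e'}\Big|\frac{\varphi_e}{p_e}-\frac{\varphi_{e'}}{p_{e'}}\Big|\le K\max_{e,e'\text{ adjacent}}\Big|\frac{\varphi_e}{p_e}-\frac{\varphi_{e'}}{p_{e'}}\Big|.\tag{5}$$

Then $1\le K<\infty$. Let $R$ be the Euclidean diameter of the network.

**Lemma 1.** *We have $\operatorname{Amb}(\mathcal N,\varepsilon)\ge\frac14\min\{1,\varepsilon K\}$. Moreover, $R\le2rK$ and $D\le|\mathcal V|\le9R^2$.*

**Proof.** Take an extremal $\varphi$ in (5), with the maximum on the right equal to $1$. Subtract a multiple of $p$ and multiply by a unit complex number, so that $\varphi_e/p_e$ equals $0$ on one edge and $\mathrm iK$ on another. Then $|\varphi_e/p_e|\le K$ on all edges.

Let $q=p+t\varphi$ with $0<t\le\min\{\varepsilon,1/(2K)\}$. This map is injective except for finitely many $t$. All ratios $q_e/p_e$ lie within $1/2$ of $1$, where the argument is $2$-Lipschitz. Thus every subtended angle changes by at most $2\varepsilon$, while the discrepancy between the two chosen edges is $\arctan(tK)\ge tK/2$. This proves the first claim.

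The choice $\varphi_v=p_v^2/(2r)$ in (5) gives $(R-r)/r\le K$, and so $R\le 2rK$. Finally, a disc of radius $\rho$ contains at most $(2\rho+1)^2$ agents. ∎

Lemma 1 already gives $K\ge\sqrt D/(6r)$. To go further, we show that a small $K$ produces a slowly varying sequence of measures on disjoint cuts of the network.

Assume $D\ge4$, and place the agent $o$ of Example 1 at the origin. Put $\zeta_v=p_v/(2R)\in\mathbb B$ and $T=\lfloor(D-1)/2\rfloor\ge D/4$. For $0\le t<T$, let $B_t$ consist of the agents at hop distance $2t$ or $2t+1$ from $o$. Let $B_T$ consist of the remaining agents.

**Lemma 2.** *There are measures $\mu_1,\dots,\mu_T$, with $\mu_t$ supported in $\{\zeta_v:v\in B_t\}$, such that $\mu_t(\zeta)=1$ and*

$$R^{-2}\sum_{t=1}^T|\mu_t|+\sum_{t=1}^{T-1}\|\mu_{t+1}-\mu_t\|_*\le\frac{2(r+4)K}{R}.$$

**Proof.** Consider sequences with $F_0=0$, $F_1,\dots,F_{T-1}\in\mathcal H$ and $F_T=\beta\zeta$, where $\beta\in\mathbb C$. Let $X$ be the largest of the numbers

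$$R^2\max_{v\in B_t}|(F_t-F_{t-1})(\zeta_v)|\quad(1\le t\le T),\qquad \inf_{\gamma\in\mathbb C}\|F_t-\gamma\zeta\|\quad(1\le t<T).$$

Define $\varphi_v=R^2F_t(\zeta_v)$ for $v\in B_t$. Any two adjacent edges lie in some set $B_{t-1}\cup B_t$. For an edge $e=(u,v)$ in this set, the bound $|p_e|\ge1$ gives

$$\Big|\frac{\varphi_e}{p_e}-\frac R2F_{t-1}[\zeta_u,\zeta_v]\Big|\le2X.$$

By (2), the second divided differences of $F_{t-1}$ on $\mathbb B$ are at most $2X$ in modulus. Hence $\varphi_e/p_e$ differs by at most $(r+4)X$ on adjacent edges. It equals $0$ on an edge inside $B_0$ and $R\beta/2$ on an edge inside $B_T$. So (5) gives $|\beta|\le2(r+4)KX/R$.

Apply the Hahn–Banach theorem in the product of the spaces $\mathbb C^{B_t}$ and $T-1$ copies of $\mathcal H/\mathbb C\zeta$, with the maximum norm that defines $X$. It gives a representation

$$\beta=\sum_{t=1}^T\mu_t(F_t-F_{t-1})+\sum_{t=1}^{T-1}\lambda_t(F_t),$$

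where $\lambda_t\in\mathcal H^*$, $\lambda_t(\zeta)=0$, and $R^{-2}\sum|\mu_t|+\sum\|\lambda_t\|_*\le2(r+4)K/R$. Varying one $F_t$ shows that $\lambda_t=\mu_{t+1}-\mu_t$. Varying $\beta$ shows that $\mu_T(\zeta)=1$. Therefore $\mu_t(\zeta)=1$ for all $t$. ∎

The next three lemmas show that measures with few atoms cannot vary so slowly while their atoms keep moving to new places.

**Definition 2 (Strength).** The strength of an atom $a$ of $\nu=\sum_{y\in Y}\psi_y\delta_y$ is $|\psi_aP_{Y\setminus\{a\}}(a)|$.

**Lemma 3.** *Let $\nu$ have support $Y$ with $1\le|Y|\le W$, and let all its atoms have strength at most $\sigma$. There is a measure $\tilde\nu$, supported on at most half of the points of $Y$, such that*

$$|\tilde\nu|\le W|\nu|,\qquad\|\nu-\tilde\nu\|_*\le2W^2\sqrt{\sigma|\nu|}.$$

**Proof.** Choose a partition $Y=Y_1\cup Y_2$ that maximizes $\sum_{y\in Y_1,y'\in Y_2}\log(1/|y-y'|)$, with $|Y_1|\le|Y_2|$. Moving $a\in Y_2$ to $Y_1$ cannot increase this sum. Thus $|P_{Y_1}(a)|\le|P_{Y_2\setminus\{a\}}(a)|$, and so $|P_{Y_1}(a)|^2\le|P_{Y\setminus\{a\}}(a)|$. Since $P_{Y_1}$ vanishes on $Y_1$, we obtain

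$$|\psi_aP_{Y_1}(a)|\le\eta:=\sqrt{\sigma|\nu|}\qquad(a\in Y).$$

Among the subsets $Z\subset Y$ of size $|Y_1|$, choose one that maximizes $\prod_{y\in Z}|\psi_y|\prod_{\{y,y'\}\subset Z}|y-y'|$. Let $\ell_y$ be its Lagrange basis. Exchanging $y$ for $a$ shows that $|\psi_a\ell_y(a)|\le|\psi_y|$ for all $a\in Y$ and $y\in Z$. Hence $\tilde\nu=\sum_{y\in Z}\nu(\ell_y)\delta_y$ satisfies $|\tilde\nu|\le W|\nu|$.

The identity $P_Z=P_{Y_1}-\sum_{y\in Z}P_{Y_1}(y)\ell_y$ now gives $|\psi_aP_Z(a)|\le(|Z|+1)\eta\le W\eta$. By (1),

$$(\nu-\tilde\nu)(f)=\sum_{a\in Y\setminus Z}\psi_aP_Z(a)f[Z,a],$$

and (2) completes the proof. The argument includes the case $Z=\emptyset$. ∎

For an integer $W\ge100$, put

$$J=\lfloor\log_2W\rfloor+1,\qquad\tau_j=\exp(-C_0W16^{J-j})\quad(0\le j\le J),$$

where $C_0$ is a sufficiently large absolute constant. Note that $W^{J+1}\le e^W$.

**Lemma 4.** *Let $\mu$ have at most $W$ atoms, with $|\mu|\le W$ and $\mu(\zeta)=1$. For some $j<J$, there is a measure $\nu$ supported in the support of $\mu$ such that $|\nu|\le e^W$, $\|\mu-\nu\|_*\le\tau_j$, and $\nu$ has an atom of strength greater than $\tau_j^{1/7}$.*

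**Proof.** Start with $\nu_0=\mu$. Suppose that $\nu_j$ has at most $W/2^j$ atoms, $|\nu_j|\le W^{j+1}$, and $\|\mu-\nu_j\|_*\le\tau_j$. Since $\|\mu\|_*\ge1/2>\tau_j$, the measure $\nu_j$ is nonzero, and hence $j<J$.

If $\nu_j$ has no atom of the required strength, Lemma 3 gives $\nu_{j+1}$ with

$$\|\mu-\nu_{j+1}\|_*\le\tau_j+2W^2e^{W/2}\tau_j^{1/14}\le\tau_j^{1/16}=\tau_{j+1}.$$

The other two properties also persist. The process cannot reach $j=J$, so it stops earlier. ∎

**Lemma 5.** *Let $0<\tau\le1$. Consider a family of measures $\nu$, each with at most $W$ atoms and $|\nu|\le e^W$, whose mutual distances in $\|\cdot\|_*$ are at most $3\tau$. All their atoms of strength at least $\tau^{1/7}$ can be covered by $e^{O(W)}\tau^{-2/7}$ discs of radius $e^{O(W)}\tau^{5/7}$.*

**Proof.** Put $\sigma=\tau^{1/7}$. Let $a$ and $\tilde a$ be such atoms of measures $\nu$ and $\tilde\nu$, with supports $Y$ and $\tilde Y$. Put $Q=P_{Y\setminus\{a\}}$ and $f=P_YP_{\tilde Y\setminus\{\tilde a\}}$. Then $\nu(f)=0$ and $\|f\|\le9^W$, so

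$$\sigma\,|Q(\tilde a)|\,|\tilde a-a|\le|\tilde\nu(f)|\le3\tau\,9^W.$$

We have $|Q(a)|\ge\sigma e^{-W}$, and $Q$ is $W$-Lipschitz on $\mathbb B$. If $|\tilde a-a|\le s:=\sigma e^{-W}/(2W)$, it follows that $|Q(\tilde a)|\ge\sigma e^{-W}/2$. In that case $|\tilde a-a|\le e^{O(W)}\tau/\sigma^2$. Take as centers a maximal $s$-separated set of the atoms in question. It has $O(s^{-2})$ points. ∎

**Theorem 1.** *For each $r\ge1$ there is $c>0$ with the following property. Every well-spaced network with range $r$ and hop diameter $D\ge2$, with any set of measured angles, satisfies for all $\varepsilon>0$*

$$\operatorname{Amb}(\mathcal N,\varepsilon)\ge c\min\{1,\ \varepsilon\sqrt D\,(\log D)^{1/10}\}.$$

**Proof.** By Lemma 1, it suffices to show that $\log D\le C(K^2/D)^5$. Since $K\ge1$, we may assume $D\ge4$.

By Lemmas 1 and 2, each of $R^2$, $\sum|B_t|$ and $\sum|\mu_t|$ is at most $CK^2$. Also $\sum\|\mu_{t+1}-\mu_t\|_*\le CK/\sqrt D$ and $K^2/D\ge c$. We can therefore choose an integer $W$ with $100\le W\le CK^2/D$ such that

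$$R^2\le WT,\qquad\sum_t\|\mu_{t+1}-\mu_t\|_*\le W,$$

and such that at least $T/2$ indices $t\ge1$ have $|B_t|\le W$ and $|\mu_t|\le W$.

Apply Lemma 4 at these indices, obtaining measures $\nu_t$. At least $T/(2W)$ of them have the same value of $j$; put $\tau=\tau_j$. Group these indices by the integer part of $\tau^{-1}\sum_{s<t}\|\mu_{s+1}-\mu_s\|_*$. There are at most $2W/\tau$ groups, so one group has at least $\tau R^2/(4W^3)$ members.

The measures $\nu_t$ of this group are within $3\tau$ of one another, and each has an atom of strength at least $\tau^{1/7}$. These atoms come from disjoint sets $B_t$, so they are at least $1/(2R)$ apart. Lemma 5 and the packing bound give

$$\tau R^2\le e^{O(W)}\tau^{-2/7}\big(1+R^2\tau^{10/7}\big).$$

Equivalently, $1\le e^{O(W)}R^{-2}\tau^{-9/7}+e^{O(W)}\tau^{1/7}$. For large $C_0$ the last term is at most $1/2$. Hence $R^2\le e^{O(W)}\tau_0^{-9/7}$. Since $D\le9R^2$ and $16^J\le16W^4$, we conclude that $\log D\le CW^5\le C(K^2/D)^5$. ∎

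## 4 Networks with Nearly Square-Root Ambiguity

### 4.1 Lattice Graphs

We first replace the nonlinear problem by a linear one on an auxiliary graph. Constants in this section are absolute unless indicated.

**Definition 3 (Lattice graph, jet, twist).** A *lattice graph* is a finite connected graph $H$ whose vertices have positions $z_v\in\mathbb Z[\mathrm i]$, with adjacent vertices at distance $1$. Its *density* is the largest number of vertices at one position. A *jet* is a family of complex affine maps $A_v$, with slopes $A_v'$, such that

$$|A_v'-A_w'|\le1,\qquad|A_v(z_w)-A_w(z_w)|\le1$$

whenever $v,w$ are adjacent. We write $\varphi_v=A_v(z_v)$. The *twist* $\operatorname{tw}(H)$ is the supremum of $\max_{v,w}|A_v'-A_w'|$ over all jets.

If a path of length at most $s$ joins $v$ and $w$, summation along it gives

$$|A_v'-A_w'|\le s,\qquad|A_v(\zeta)-A_w(\zeta)|\le s(1+s+|\zeta-z_v|).\tag{6}$$

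**Lemma 6.** *Let $H$ be a lattice graph, let $s\ge1$, and let $y_v\in\mathbb Z[\mathrm i]$ satisfy $|y_v-sz_v|\le s$. Let $\mathcal N$ be a fully measured network whose agents are the points of the union of the cells $y_v+\{0,1,\mathrm i\}$. Suppose that agents in the same cell, or in the cells of adjacent vertices, are always neighbors. Then $\operatorname{Amb}(\mathcal N,\varepsilon)\le C_s\varepsilon(1+\operatorname{tw}(H))$ for all $\varepsilon>0$.*

**Proof.** Constants in this proof depend on $s$. Since the ambiguity is at most $\pi$, we may assume that $\varepsilon(1+\operatorname{tw}(H))$ is small. Let $q$ be as in Definition 1. Let $A_v$ be the affine map with $A_v(x/s)=q_x$ for $x=y_v$ and $x=y_v+1$. Let $g\ne0$ be a slope $A_v'$ of largest modulus.

The complex ratio of two sides of a nondegenerate triangle is a smooth function of two of its signed angles. Only finitely many triangle shapes occur in pairs of adjacent cells. For the nondegenerate ones, these ratios therefore differ by $O(\varepsilon)$ between $p$ and $q$.

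Apply this first to the cell of $v$. Every other agent $x$ in an adjacent cell forms a nondegenerate triangle with some side of the cell of $v$. Hence $|q_x-A_v(x/s)|\le C\varepsilon|g|$ on the cell of $v$ and on all adjacent cells. It follows that the maps $A_v/(C\varepsilon|g|)$ form a jet for a suitable $C$.

Every side $e$ of a cell therefore satisfies $|sq_e/p_e-g|\le C\varepsilon(1+\operatorname{tw}(H))|g|$. Thus $\arg(q_e/p_e)$ is within $C\varepsilon(1+\operatorname{tw}(H))$ of $\arg g$. Any other edge forms a measured angle with a side of a cell, which adds at most $2\varepsilon$. ∎

**Lemma 7.** *Let $H$ be a lattice graph with degrees at most $12$ and density at most an integer $b$. There is a lattice graph of density $O(1)$ and twist $O(b(1+\operatorname{tw}(H)))$ whose hop diameter is at least $b$ times that of $H$.*

**Proof.** Give vertices at the same position distinct labels $k_v\in\{0,\dots,b-1\}$, and move $v$ to $bz_v+(1+\mathrm i)k_v$. Replace each edge by a new path with one horizontal and one vertical leg. Its length lies between $b$ and $3b$, which proves the claim on the diameter.

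Suppose that a given point lies on a horizontal leg ending at an old vertex $v$. Its row determines $k_v$ and $\operatorname{Im}z_v$, and its column leaves $O(1)$ choices for $\operatorname{Re}z_v$. The same reasoning applies to vertical legs, so the density is $O(1)$.

If $(A_v)$ is a jet on the new graph, then by (6) the maps $A_v(b\zeta)/(Cb^2)$ form a jet on $H$. Every new vertex is within $3b$ hops of an old one. The twist bound follows. ∎

### 4.2 Sheets and Loops

We use two components. A *sheet* is a coarse grid, which forces a jet to be nearly holomorphic. A *loop* joins two vertices at the same position. It makes their hop distance large while keeping their values $\varphi_v$ close.

For an integer $n\ge26$, put

$$m=2^{\lfloor n/26\rfloor},\quad n'=n-\lfloor n/26\rfloor,\quad\Delta=2^{n'},\quad h=m^{16},\quad L=m^3\Delta,\quad d=m^8\Delta.$$

Then $m\Delta=2^n$, $\Delta\ge m^{25}$, $hd\le\Delta^2/m$, and $2^{33n/26-7}\le d\le2^{33n/26}$.

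**Definition 4 (Sheet).** For $x=\Delta(k_1+\mathrm ik_2)\in\Delta\mathbb Z[\mathrm i]$, let

$$\sigma(x)=(k_1\bmod m^8)+m^8(k_2\bmod m^8).$$

Take the squares of side $h$ of the grid $(1+\mathrm i)\sigma(x)+h\mathbb Z[\mathrm i]$ that meet the axis-parallel square with center $x$ and side $200d$. Their sides, divided into unit edges, form the sheet $S(n,x)$.

To *attach* an outside vertex $v$ to a sheet, choose a grid square containing $z_v$ and one of its corners at a different position. Join $v$ to that corner by a new lattice path of length at most $2h$, called a *stub*.

The sheets $S(n,x)$, $x\in\Delta\mathbb Z[\mathrm i]$, together have density $O(1)$. Indeed, if a point lies on a horizontal line of $S(n,x)$, its row determines $k_1$ and $k_2$ modulo $m^8$. Also $x$ is within $O(m^8\Delta)$ of the point, which leaves $O(1)$ choices. The same holds for vertical lines.

**Lemma 8.** *For any jet on $S(n,x)$ and its stubs, there is a holomorphic function $F$ on $|\zeta-x|<100d$ such that:*

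(a) *$|\varphi_v-F(z_v)|\le C\Delta^2/m$ for every attached vertex $v$ in this disc;*

(b) *$|F-A_v|\le Cd^2$ on this disc, for every vertex $v$ of the sheet or its stubs.*

**Proof.** Divide each grid square into two triangles, and let $U$ be the piecewise real-affine interpolant of $\varphi$ at the corners. If $v$ is a corner of a square, (6) shows that $U-A_v=O(h^2)$ on that square, with gradient $O(h)$. As $\bar\partial A_v=0$, we get $|\bar\partial U|\le Ch$. By (3), there is a holomorphic $F$ with $|U-F|\le Chd$.

An attached vertex has $\varphi_v=U(z_v)+O(h^2)$ by (6), which gives (a). The sheet has hop diameter $O(d)$, so (6) also gives (b). ∎

**Definition 5 (Loop).** A loop has an order $n\ge25$, a type $j\in\{0,1,\dots,120,\infty\}$, and a base point $y\in2^n\mathbb Z[\mathrm i]$. It has two distinct terminals, the input and the output, both positioned at $y$.

If $n=25$ or $j=0$, the loop is a path of length $4^n$ that runs once around a Hamiltonian cycle of the grid $y+\{k_1+\mathrm ik_2:0\le k_1,k_2<2^n\}$. Otherwise it is built as follows.

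1. List the points $y+\Delta(k_1+\mathrm ik_2)$, $0\le k_1,k_2<m$, as $x_1,\dots,x_{m^2}$, and put $x_0=x_1$. Take disjoint copies $S_t$ of $S(n,x_t)$ for $0\le t\le m^2$.
2. For each $t\ge1$, take three new loops of order $n'$: a *central* loop based at $x_t$ and two *lateral* loops based at $x_t\pm L$. Attach their inputs to $S_{t-1}$ and their outputs to $S_t$.
3. Attach a new input at $y$ to $S_0$, and a new output at $y$ to $S_{m^2}$.

If $j$ is finite, all three subloops have type $j-1$. If $j=\infty$, the central loop has type $\infty$ and the lateral loops have type $120$.

The *slip* of a loop is the supremum of $4^{-n}|\varphi_{\rm out}-\varphi_{\rm in}|$ over its jets.

The lateral loops enter the slip estimate below with a small coefficient. Bounded recursion depth therefore suffices for them, which keeps the density small.

**Lemma 9.** *Loops of order $n$ and type $\infty$ have the following properties.*

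(a) *The terminals are at least $4^n$ hops apart, and all degrees are at most $12$.*

(b) *One loop for each base point gives total density $O(\log n)$.*

(c) *The slip is $O(1)$ and the twist is $O(2^{33n/26})$.*

**Proof.** (a) We use induction on the order, for all types. A path between the terminals must traverse a subloop for each $t\ge1$, so its length is at least $m^24^{n'}=4^n$. Each point of $\Delta\mathbb Z[\mathrm i]$ starts at most eight of the stubs added at this stage, even when all base points are taken together. Since $4h<\Delta$, at most eight stubs end at any corner.

(b) Let $\rho(n,j)$ be the total density for type $j$. As $y$ varies, each of $x_t$, $x_t+L$ and $x_t-L$, for $t\ge1$, runs once through $\Delta\mathbb Z[\mathrm i]$. The new sheets and stubs have density $O(1)$. Therefore

$$\rho(n,j)\le3\rho(n',j-1)+C\quad(1\le j\le120),\qquad\rho(n,\infty)\le\rho(n',\infty)+2\rho(n',120)+C.$$

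Paths have density $2$, so $\rho(n,120)=O(1)$. The map $n\mapsto n'$ reaches $25$ in $O(\log n)$ steps, which proves (b).

(c) Consider a loop of any type that is not a path. Let $a$ and $b$ bound the slips of its central and lateral subloops, and let $\kappa$ bound their twists. Given a jet, let $F_t$ be the function of Lemma 8 for $S_t$, and put $G_t=F_t-F_{t-1}$.

By Lemma 8(b) and Cauchy's estimates, $|G_t''|\le C$ and $|G_t'''|\le C/d$ on $|\zeta-y|\le20d$. By Lemma 8(a),

$$|G_t(x_t)|\le(a+C/m)\Delta^2,\qquad|G_t(x_t\pm L)|\le(b+C/m)\Delta^2.$$

Put $\xi=(y-x_t)/L$, so that $|\xi|\le2m^{-2}$. Quadratic interpolation (1) gives

$$G_t(y)=(1-\xi^2)G_t(x_t)+\tfrac{\xi(\xi+1)}2G_t(x_t+L)+\tfrac{\xi(\xi-1)}2G_t(x_t-L)+O(|\xi|L^3/d).$$

The remainder is $O(\Delta^2/m)$. Sum over the $m^2$ values of $t$, apply Lemma 8(a) at the terminals, and divide by $4^n=m^2\Delta^2$. This yields

$$\text{slip}\le(1+4m^{-4})a+Cm^{-2}b+C/m.\tag{7}$$

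Next, $G_t'(y)$ is within $O(L)$ of $(G_t(x_t+L)-G_t(x_t-L))/(2L)$. Hence $\sum_t|G_t'(y)|\le C(b\Delta+d)$. By Lemma 8(b), all slopes on $S_t$ and its stubs are within $O(d)$ of $F_t'(y)$. Thus

$$\text{twist}\le2\kappa+C(b\Delta+d).\tag{8}$$

We have $n'\le25n/26+1$ and $(25/26)^{120}<1/100$. For type $120$, the recursion therefore ends after at most $120$ steps in paths of order at most $n/100+26$. By (6), these paths have slip and twist $O(2^{n/50})$. Applying (7) a bounded number of times shows that the loop and all its subloops have slip $O(2^{n/50})$. Then (8) gives twist $O(2^{33n/26})$.

For type $\infty$ we may consequently take $b=O(m)$. Then (7) becomes $\text{slip}\le(1+4m^{-4})a+C/m$. The sum of $1/m$ over all orders is finite, so the slip is bounded. By (8), the largest twist $\kappa_n$ at order $n$ satisfies $\kappa_n\le2\kappa_{n'}+C2^{33n/26}$. Since $n'\le n-1$ and $2<2^{33/26}$, we get $\kappa_n=O(2^{33n/26})$. ∎

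### 4.3 The Network

A loop controls the difference between two sheets at one point. A ring of loops controls that difference, and its derivative, well inside the ring.

**Theorem 2.** *There are absolute constants $r_0$ and $C$ with the following property. For every $D\ge16$ there is a fully measured, well-spaced network $\mathcal N$ with range $r_0$ and hop diameter at least $D$ such that, for all $\varepsilon>0$,*

$$\operatorname{Amb}(\mathcal N,\varepsilon)\le C\varepsilon\sqrt{D\log D\log\log D}.$$

**Proof.** *Construction.* Fix $n\ge26$. List the $M=m^{16}$ points $\Delta(k_1+\mathrm ik_2)$, $0\le k_1,k_2<m^8$, as $x_1,\dots,x_M$, and put $x_0=x_1$. Then $|x_t|\le2d$ and $M\Delta^2=d^2$. Take disjoint copies $S_t$ of $S(n,x_t)$.

Let $\omega=e^{2\pi\mathrm i/n}$, and let $o_l$ be a lattice point nearest to $4d\omega^l$, for $0\le l<n$. For every $t\ge1$ and every $l$, translate by $o_l$ a copy of the loop of order $n'$ and type $\infty$ based at $x_t$. Attach its input to $S_{t-1}$ and its output to $S_t$.

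By Lemma 9, the resulting lattice graph $H$ has hop diameter at least $d^2$ and density $O(n\log n)$. Its degrees are at most $12$, because the points $o_l$ are more than $4h$ apart.

*Twist.* Given a jet, define $F_t$ and $G_t$ as before. For a loop between $S_{t-1}$ and $S_t$, Lemma 9(c) shows that $A_{\rm out}-A_{\rm in}$ has slope $O(d)$ and has value $O(\Delta^2)$ at the terminals. By Lemma 8(b), $|G_t|\le Cd^2$ on $|\zeta|\le50d$. Hence $|G_t'|\le Cd$ on $|\zeta|\le20d$. Lemmas 8(a) and 9(c), together with $d\le\Delta^2$, now give

$$|G_t(x_t+4d\omega^l)|\le C\Delta^2\qquad(0\le l<n).$$

Write $G_t(x_t+4d\xi)=\sum_{k\ge0}\gamma_k\xi^k$. Cauchy's estimates give $|\gamma_k|\le Cd^22^{-k}$. For $k<n$,

$$\gamma_k+\gamma_{k+n}+\gamma_{k+2n}+\dots=\frac1n\sum_l\omega^{-kl}G_t(x_t+4d\omega^l)=O(\Delta^2).$$

Since $d^22^{-n}\le\Delta^2$, all coefficients satisfy $|\gamma_k|\le C\Delta^2$. The origin corresponds to $|\xi|\le1/2$, so $|G_t'(0)|\le C\Delta^2/d$.

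Summing over $t$ shows that the numbers $F_t'(0)$ differ by at most $CM\Delta^2/d=Cd$. The slopes on $S_t$, on its stubs and on the loops attached to it are within $O(d)$ of $F_t'(0)$. Thus $\operatorname{tw}(H)=O(d)$.

*Realization.* Apply Lemma 7 with $b=\lceil Cn\log n\rceil$. We obtain a lattice graph with density at most an absolute integer $b_0$, hop diameter at least $D_n:=bd^2$, and twist $O(bd)=O(\sqrt{bD_n})$.

Give its coincident vertices distinct labels $k_v\in\{0,\dots,b_0-1\}$, and put $s=2b_0$ and $y_v=sz_v+2k_v$. The cells of Lemma 6 are then disjoint. Make exactly the agents in the same or adjacent cells neighbors, and measure all angles. This network is well-spaced with bounded range, and its hop diameter is at least $D_n$. By Lemma 6, its ambiguity is $O(\varepsilon\sqrt{bD_n})$.

Finally, $\log D_n$ is comparable to $n$, and $D_{n+1}/D_n$ is bounded. The first $n\ge26$ with $D_n\ge D$ gives the theorem. ∎

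Theorems 1 and 2 answer Problem 1 up to a power of the logarithm.

**Corollary 1.** *Fix $r\ge r_0$. For $D\ge16$ and $0<\varepsilon\le1/(\sqrt D\log D)$,*

$$c\sqrt D\,(\log D)^{1/10}\le\inf_{\mathcal N}\frac{\operatorname{Amb}(\mathcal N,\varepsilon)}{\varepsilon}\le C\sqrt{D\log D\log\log D},$$

*where the infimum is over well-spaced networks with range $r$ and hop diameter at least $D$.*

## 5 A Unit Disk Example

In the networks of Theorem 2, nearby agents need not be neighbors. The following simpler construction shows that the exponent $1/2$ does not depend on this freedom.

**Theorem 3.** *For every $\delta>0$ there is $C_\delta$ with the following property. For every $D\ge2$ there is a fully measured, well-spaced network of hop diameter at least $D$, in which two agents are neighbors exactly when their distance is at most $3$, such that $\operatorname{Amb}(\mathcal N,\varepsilon)\le C_\delta\,\varepsilon D^{1/2+\delta}$ for all $\varepsilon>0$.*

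**Proof.** Choose an integer $k$ so large that $\lambda=8k$ and $M=2k^2$ satisfy $\lambda\le M^{1/2+\delta}$. Constants below depend on $k$.

*Template.* Let $\Omega=[-1,1]^2$. Call the midpoints of the left and right sides of a square its input and output. Consider the $2M$ disjoint squares $x+\Omega/\lambda$ with $x=(k_1+\mathrm ik_2)/(4k)$, where $k_1,k_2$ are odd and $|k_1|,|k_2|<2k$. List their centers in opposite pairs $\pm x_1,\dots,\pm x_M$.

Draw disjoint trees $\mathcal T_0,\dots,\mathcal T_M$ in $\Omega$. The leaves of $\mathcal T_t$ are the outputs of pair $t$ and the inputs of pair $t+1$. For $t=0$ the input of $\Omega$ replaces the former, and for $t=M$ the output of $\Omega$ replaces the latter. Except at their leaves, the trees avoid the small squares and $\partial\Omega$.

Such trees are easily drawn if the small squares stand in two rows, with pair $t$ in column $t$. Shrink those squares, slide them one at a time to the prescribed centers, and enlarge them, dragging the trees along. By approximation, we may then take the trees to consist of axis-parallel segments with rational endpoints. Let $N_0$ be a common denominator, divisible by $8k$.

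*Iteration.* Let $\Gamma_0=[-1,1]$. Let $\Gamma_j$ be the union of the trees and the copies $\pm x_t+\Gamma_{j-1}/\lambda$. Put $s_j=10N_0\lambda^j$, and let $H_j$ be the lattice graph formed by the unit segments of $s_j\Gamma_j$. It is drawn on whole segments of the grid $10\mathbb Z[\mathrm i]$. A path between its terminals crosses one square of each pair, so by induction it has length at least $M^j$.

Let $\sigma_j$ be the supremum of $|A_{\rm out}(0)-A_{\rm in}(0)|$ over jets on $H_j$. Given a jet, let $\bar A_t$ be its map at one vertex of $s_j\mathcal T_t$. This tree has length $O(s_j)$. By (6), all maps on it agree with $\bar A_t$ up to $O(s_j^2)$ on $s_j\Omega$, and their slopes agree up to $O(s_j)$. Hence

$$|(\bar A_t-\bar A_{t-1})(\pm s_jx_t)|\le\sigma_{j-1}+Cs_j^2.$$

The value of an affine map at $0$ is the mean of its values at two opposite points, and its slope is their difference quotient. Summing over $t$ gives

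$$\sigma_j\le M\sigma_{j-1}+Cs_j^2,\qquad\operatorname{tw}(H_j)\le2\operatorname{tw}(H_{j-1})+C(s_j+\sigma_{j-1}/s_j).$$

Since $M<\lambda^2$ and $2<\lambda$, we obtain $\sigma_j=O(s_j^2)$ and $\operatorname{tw}(H_j)=O(\lambda^j)$.

*Realization.* Place agents at all points $z_v+\{0,1,\mathrm i\}$, make those within distance $3$ neighbors, and measure all angles. Lemma 6 with $s=1$ gives ambiguity $O(\varepsilon\lambda^j)$.

Neighboring agents belong to cells of vertices at distance at most $5$. Such vertices lie on one segment of the grid $10\mathbb Z[\mathrm i]$, or on two segments with a common end. They are therefore at most $20$ hops apart in $H_j$, and the network has hop diameter at least $M^j/20$. Take the first $j$ with $M^j\ge20D$. ∎

## 6 Conclusion

With bounded angle errors, the worst-case error of orientation estimation grows at least linearly with the hop diameter until it saturates. On suitable well-spaced networks, the closure of cycles reduces this growth to a square root times logarithmic factors. On no well-spaced network can an estimator without prior position information reduce it to a pure square root.

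The exact power of the logarithm is not determined here: our bounds place it between $1/10$ and $1/2$. For unit disk networks we obtain only the exponent of $D$. The upper bounds concern specially designed networks and have large constants. They hold for any estimator that returns a configuration consistent with the data, and we have not given an efficient distributed algorithm that does so.
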